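\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{A necessary and sufficient condition for convergence of the damped oscillator with arbitrary time-dependent friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a quadratic objective, the heavy ball with time-dependent friction reduces to the damped oscillator $\theta''+h(t)\theta'+\omega^2\theta=0$. It is a classical problem to decide which frictions $h\ge0$ bring every solution to rest. The known exact criteria, beginning with Smith's in 1961, assume some form of lower bound on $h$. We solve the problem for every locally integrable $h\geq 0$: all solutions converge to zero if and only if one explicit double integral diverges. Its integrand is the product of a factor that depends only on the friction and a factor that depends only on the frequency. The same integral bounds the convergence rate, with the best possible constant. It follows that, when $\int h=\infty$, Smith's criterion is valid for almost every frequency without any lower bound on $h$. We also obtain exact criteria for Biernacki's problem on $\theta''+q(t)\theta=0$ with increasing $q$, for the two-parameter gradient algorithm of adaptive control, and for a normalized heavy-ball iteration with arbitrary momentum weights in $(0,1]$.
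\end{abstract}

\section{Introduction}

Polyak's heavy-ball method \cite{polyak} minimizes a function $f$ with the update
\begin{align}\label{hb}
\theta_{j+1}=\theta_j-\alpha_j g_j+\eta_j(\theta_j-\theta_{j-1}),
\end{align}
where $g_j$ is the gradient at $\theta_j$ or an unbiased estimate of it, $\alpha_j$ is the step-size, and $\eta_j$ is the momentum weight. Its continuous model is a ball that rolls under friction $h(t)\geq 0$, that is, $\theta''+h(t)\theta'+\nabla f(\theta)=0$. A weight near one corresponds to little friction, and a restart corresponds to a short, strong pulse of friction. When $f$ is a strongly convex quadratic, the error along an eigenvector with eigenvalue $\omega^2$ obeys
\begin{align}\label{osc}
\theta''+h(t)\theta'+\omega^2\theta=0,\qquad t\ge0.
\end{align}
We say that Eq.~(\ref{osc}) \emph{converges} if $(\theta(t),\theta'(t))\to(0,0)$ for every solution. The energy $\omega^2\theta^2+\theta'^2$ never increases, so this is the same as asymptotic stability.

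Convergence can fail in three ways. The total friction may be finite. The friction may grow so fast that the ball stops short of the minimum. Finally, the friction may act mostly near the turning points, where the ball is almost at rest. The first two failures are well understood. The third depends on the timing of $h$ relative to $\omega$, and the classical exact criteria exclude it by hypothesis. Our aim is a criterion that accounts for all three. A closely related question goes back to Biernacki \cite{biernacki}: for which non-decreasing $q(t)\to\infty$ do all solutions of
\begin{align}\label{bier}
\theta''+q(t)\theta=0
\end{align}
tend to zero?

A similar question arises in Hwang's study \cite{hwang} of the projected stochastic form of Eq.~(\ref{hb}). That work treats step-size and momentum weight as independent inputs, unrolls the recursion for the squared error, and seeks a bound with a separate factor for each input. It then asks which momentum sequences are admissible at a fixed step-size, and gives a sufficient condition. Our criterion has a similar separation between frequency and friction. An exact criterion leaves no room for a lossy estimate of the cross term between position and velocity, so we unroll that term. The result is an identity whose kernel has a product form. No estimate from \cite{hwang} is used.

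\subsection{Assumptions and contributions}

We write $\|\cdot\|$ for the Euclidean norm. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,z'\rangle=\mathrm{Re}(\bar z z')$.

\medskip\noindent\textbf{Assumptions}

\smallskip\noindent Assumption 1. The friction $h:[0,\infty)\to[0,\infty)$ is locally integrable. It may be unbounded and may vanish on arbitrarily long intervals. For $s$ in the range of $H$, we put
\begin{align*}
H(t)=\int_0^t h(r)\,dr,\qquad \tau(s)=\min\{t\geq 0: H(t)=s\}.
\end{align*}
When $H(\infty)=\infty$, the times $\tau_n=\tau(n)$ divide $[0,\infty)$ into stages that each carry one unit of friction. The length of stage $n$ is $\Delta_n=\tau_{n+1}-\tau_n$.

\smallskip\noindent Assumption 2. The phase $\Theta:[0,\infty)\to\mathbb R$ is Borel measurable. For Eq.~(\ref{osc}), it is $\Theta(t)=\omega t$.

\smallskip\noindent Assumption 3 (used only for Eq.~(\ref{hb})). The objective is $f(\theta)=\frac12(\theta-\theta^*)^\top A(\theta-\theta^*)$, with $A$ symmetric positive definite. Each $g_j$ is integrable and has conditional mean $\nabla f(\theta_j)$ given the past. The weights $\eta_j\in(0,1]$ are deterministic, and $\alpha_j=a(1+\eta_j)/2$ for a constant $0<a<4/\|A\|$. This is the normalization of the second-order Richardson and Chebyshev semi-iterative methods \cite{golub}.

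\medskip\noindent\textbf{Contributions}

\smallskip\noindent$\bullet$ Under Assumption 1 alone, Eq.~(\ref{osc}) converges if and only if
\begin{align}\label{criterion}
\mathcal J(\omega):=\int_0^\infty\!\!\int_0^t h(t)h(r)e^{-(H(t)-H(r))}\,\sin^2\big(\omega(t-r)\big)\,dr\,dt=\infty .
\end{align}
If $J(T)$ denotes the same integral restricted to $t\le T$, then the energy at time $T$ is at most $e^{-J(T)}$ times the initial energy.

\smallskip\noindent$\bullet$ For a given friction, either no frequency converges or almost every frequency does. The second case occurs exactly when $H(\infty)=\infty$ and $\sum_n\Delta_n^2=\infty$. These two conditions also characterize the frictions that dissipate all the energy of the wave equation on $\mathbb R^d$.

\smallskip\noindent$\bullet$ We give necessary and sufficient conditions for Eq.~(\ref{bier}) with an arbitrary monotone $q$, for the system $w'=-\phi(t)\phi(t)^\top w$ in $\mathbb R^2$, and for Eq.~(\ref{hb}) under Assumption 3.

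\medskip
Earlier criteria are discussed in Section~\ref{review}. The results are stated in Section~\ref{analysis}, and their limits are discussed in Section~\ref{conclusion}. The appendices contain the proofs.

\section{Related works}\label{review}

We start with Eq.~(\ref{osc}). It converges when $h$ lies between two positive constants \cite{levin}. Assuming only $h\ge h_0>0$, Smith \cite{smith} proves that convergence is equivalent to
\begin{align}\label{smith}
\int_0^\infty e^{-H(t)}\int_0^t e^{H(r)}\,dr\,dt=\infty ,
\end{align}
and \cite{artstein} gives a simpler sufficient growth condition. The work closest to ours is by Hatvani, Krisztin and Totik \cite{hkt}. They introduce the stages $[\tau_n,\tau_{n+1}]$ and show that, when $H(\infty)=\infty$, Eq.~(\ref{smith}) is equivalent to $\sum_n\Delta_n^2=\infty$. They also relax the pointwise lower bound on $h$ to a lower bound on its integrals over short intervals. Sugie \cite{sugie} obtains Smith's criterion for uniformly continuous, weakly integrally positive friction. Since Eq.~(\ref{smith}) does not involve $\omega$, it cannot detect badly timed friction.

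For friction that may vanish on long intervals, sufficient conditions are given in \cite{smith,hatvanitotik,pucci}. A typical one asks that $h$ lie between two positive constants on disjoint intervals $I_n$ of bounded length with $\sum_n|I_n|^3=\infty$. Hatvani \cite{hatvani} treats the general case $0\le h<\infty$ with a sufficient condition that combines weak integral positivity and Eq.~(\ref{smith}). For wave equations, intermittent friction is studied in \cite{haraux} and regular time-dependent friction in \cite{wirth}. We know of no earlier explicit condition that is both necessary and sufficient under Assumption 1 alone.

For Eq.~(\ref{bier}), Milloux \cite{milloux} shows that some non-zero solution tends to zero, while others need not. By the Armellini--Tonelli--Sansone theorem, all solutions tend to zero when $\log q$ grows ``regularly''; the survey \cite{macki} describes this theorem and its refinements. For step functions $q$, Elbert \cite{elbert} gives a sufficient condition that involves the squared sines of the phases between consecutive jumps. Our criterion uses all pairs of times, with an exponential weight. The observation that the exceptional values of a frequency parameter in this problem form an additive group is, to our knowledge, due to Atkinson \cite{atkinson}. We use the same property and do not claim it as new.

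The system $w'=-\phi\phi^\top w$ is the gradient algorithm of adaptive control. For bounded $\phi$, its uniform asymptotic stability is equivalent to persistent excitation \cite{morgan}. For convergence without uniformity, \cite{barabanov} gives necessary conditions and sufficient conditions, with a gap between them. We close this gap in dimension two.

In optimization, the heavy ball with time-dependent friction is studied for convex objectives in \cite{cabot,attouch}, under regularity or monotonicity conditions on $h$. In discrete time, \cite{hwang} bounds the error of the averaged iterate at a constant step-size when the running mean of the momentum weights tends to zero, and \cite{ma} proves a worst-case lower bound for arbitrary predetermined schedules. These works allow much more general objectives than we do, but they do not characterize the convergent schedules.

Among our tools, the rotating frame and the use of polar coordinates are classical. The sum over overlapping windows in Theorem~\ref{main} resembles the one in the spectral Szeg\H{o} theorem of Bessonov and Denisov \cite{bessonov}. Our proofs do not depend on any result cited in this section.

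\section{Convergence analysis}\label{analysis}

Eqs.~(\ref{hb}), (\ref{osc}) and (\ref{bier}) will each be written as
\begin{align}\label{xp}
x'=\Theta' p,\qquad p'=-\Theta' x-hp,
\end{align}
with $\Theta$ locally absolutely continuous. The substitution $w=e^{i\Theta}(x+ip)$ removes the rotation. It gives $\|w\|^2=x^2+p^2$ and
\begin{align}\label{master}
w'=-h(t)\,\langle \nu(t),w\rangle\,\nu(t),\qquad \nu(t)=ie^{i\Theta(t)}.
\end{align}
We study Eq.~(\ref{master}) under Assumptions 1 and 2; its solutions are locally absolutely continuous. Define
\begin{align}\label{J}
J(T)=\int_0^T\!\!\int_0^t h(t)h(r)e^{-(H(t)-H(r))}\sin^2\big(\Theta(t)-\Theta(r)\big)\,dr\,dt .
\end{align}
It is convenient to use the accumulated friction $s=H(t)$ as the clock, and to put
\begin{align}\label{rho}
\varphi(s)=\Theta(\tau(s)),\qquad u(s)=e^{2i\varphi(s)},\qquad
\rho(s)=\int_0^s e^{-(s-r)}\sin^2\big(\varphi(s)-\varphi(r)\big)\,dr .
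\end{align}
The first lemma is the unrolled form of the error recursion.

\begin{lem}\label{unroll}
Suppose Assumptions 1 and 2 hold. Then $J(T)=\int_0^{H(T)}\rho(s)\,ds$. Every non-zero solution of Eq.~(\ref{master}) has the form $w(t)=W(H(t))$, where $W$ is a non-zero solution of $W'=-\frac12(W-u\overline W)$, and conversely. The unit vector $\zeta=W^2/\|W\|^2$ and the loss rate $\ell=1-\langle u,\zeta\rangle\in[0,2]$ satisfy
\begin{align}\label{polar}
\|W(s)\|^2=\|W(0)\|^2e^{-\int_0^s\ell},\qquad \zeta'=u-\zeta+\ell\zeta,
\end{align}
and
\begin{align}\label{identity}
\ell(s)+\int_0^s e^{-(s-r)}\ell(r)\langle u(s),\zeta(r)\rangle\,dr
=2\rho(s)+e^{-s}\big(1-\langle u(s),\zeta(0)\rangle\big).
\end{align}
\end{lem}
\begin{proof}
The proof is in Appendix~\ref{appA}.
\end{proof}

Eq.~(\ref{identity}) forces the total loss $\int\ell$ of every solution to be at least $\int\rho$. For the converse, we need one solution whose loss is not much larger. We obtain it by making $\zeta$ follow the exponential moving average of $u$.

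\begin{lem}\label{track}
Suppose Assumptions 1 and 2 hold, $H(\infty)=\infty$, and $\int_s^{s+1}\rho\to0$ as $s\to\infty$. Then there is a non-zero solution with the following property. For every $\delta\in(0,1)$, there is a constant $C_\delta$ such that, for all $S\ge0$,
\begin{align}\label{trackbound}
\int_0^S\ell\le C_\delta+\frac{1}{(1-\delta)^2}\left(\Big(\int_0^S\rho\Big)^{1/2}+\sqrt2\right)^2 .
\end{align}
\end{lem}
\begin{proof}
The proof is in Appendix~\ref{appB}.
\end{proof}

\begin{thm}\label{main}
Suppose Assumptions 1 and 2 hold.

\noindent(i) Every solution of Eq.~(\ref{master}) satisfies $\|w(T)\|^2\le e^{-J(T)}\|w(0)\|^2$ for all $T\ge0$.

\noindent(ii) The following statements are equivalent:
\begin{itemize}
\item[(a)] every solution of Eq.~(\ref{master}) tends to zero;
\item[(b)] $J(\infty)=\infty$;
\item[(c)] $H(\infty)=\infty$ and $\displaystyle\sum_{n\ge0}\Big(2-\Big|\int_{\tau_n}^{\tau_{n+2}}h(t)e^{2i\Theta(t)}\,dt\Big|\Big)=\infty$.
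\end{itemize}

\noindent(iii) If $J(\infty)=\infty$ and $J(\tau_{n+1})-J(\tau_n)\to0$, then some solution satisfies $\log\|w(T)\|^2=-(1+o(1))J(T)$ as $T\to\infty$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{appC}.
\end{proof}

Any locally square-integrable $\phi:[0,\infty)\to\mathbb R^2$ can be written as $\sqrt h\,\nu$ almost everywhere. Hence all solutions of $w'=-\phi\phi^\top w$ tend to zero if and only if
\begin{align*}
\int_0^\infty\!\!\int_0^t e^{-\int_r^t\|\phi\|^2}\,\det\big(\phi(r),\phi(t)\big)^2\,dr\,dt=\infty .
\end{align*}
The next three subsections treat the equations from the introduction.

\subsection{Time-dependent friction}

\begin{thm}\label{friction}
Suppose Assumption 1 holds. For $\omega>0$, Eq.~(\ref{osc}) converges if and only if $\mathcal J(\omega)=\infty$. The exceptional set $G=\{\omega\in\mathbb R:\mathcal J(\omega)<\infty\}$ is a Borel subgroup of $\mathbb R$, and the following hold.

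\noindent(i) If $H(\infty)<\infty$, or if $H(\infty)=\infty$ and $\sum_n\Delta_n^2<\infty$, then $G=\mathbb R$.

\noindent(ii) If $H(\infty)=\infty$ and $\sum_n\Delta_n^2=\infty$, then $G$ has Lebesgue measure zero.

\noindent(iii) If, in case (ii), $\liminf_{t\to\infty}\int_t^{t+L}h>0$ for some $L>0$, then $G=\{0\}$ or $G=\omega_0\mathbb Z$ with $\omega_0\ge\pi/L$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{appD}.
\end{proof}

If $h\ge h_0>0$, then $L$ can be arbitrarily small in (iii), and we recover Smith's theorem in the form given in \cite{hkt}. Restricting Eq.~(\ref{criterion}) to the squares $I_n\times I_n$ recovers the sufficient condition $\sum_n|I_n|^3=\infty$.

The following example shows the role of timing. Let $h$ have integral one on each of the successive disjoint intervals $[T_n,T_n+\epsilon_n]$, $n\ge0$, and vanish elsewhere, where $\sum_n\epsilon_n^2<\infty$. We check in Appendix~\ref{appD} that
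\begin{align}\label{pulse}
G=\Big\{\omega:\ \sum_n\sin^2\big(\omega(T_{n+1}-T_n)\big)<\infty\Big\}.
\end{align}
For $\omega=1$ and $T_n=\pi n+n^\gamma$ with $0<\gamma<1$, Eq.~(\ref{osc}) therefore converges exactly when $\gamma\ge1/2$. The pulses can have the same shapes for every $\gamma$, and $\sum_n\Delta_n^2=\infty$ throughout. In this example $\rho(s)\to0$ by dominated convergence. Thus Theorem~\ref{main}(iii) applies for $\gamma\geq 1/2$, and $J$ cannot be replaced in Theorem~\ref{main}(i) by $cJ$ with $c>1$. The set $G$ can also be uncountable in case (ii): if $T_{n+1}-T_n=\pi\, n!$, it contains every number $\sum_{k\geq1} b_k/k!$ with $b_k\in\{0,1\}$.

\begin{cor}\label{wave}
Suppose Assumption 1 holds. Let $A$ be a non-negative, injective, self-adjoint operator on a non-zero separable Hilbert space. The energy $\|A^{1/2}\theta\|^2+\|\theta'\|^2$ of every finite-energy solution of $\theta''+h(t)\theta'+A\theta=0$ tends to zero if and only if the spectral projection $\mathbf 1_G(A^{1/2})$ is zero. If the spectrum of $A$ is purely absolutely continuous, as for the wave equation on $\mathbb R^d$, this holds if and only if $H(\infty)=\infty$ and $\sum_n\Delta_n^2=\infty$.
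\end{cor}
\begin{proof}
The proof is in Appendix~\ref{appE}.
\end{proof}

\subsection{Increasing stiffness}

An increase in stiffness acts on $\theta'/\sqrt q$ in the same way as friction. This yields an answer to Biernacki's question that requires no continuity of $q$.

\begin{thm}\label{stiffness}
Let $q:[0,\infty)\to(0,\infty)$ be non-decreasing and unbounded, and normalize it to be right-continuous. Put
\begin{align*}
\sigma(s)=\min\{t\geq0: q(t)\ge q(0)e^{2s}\}.
\end{align*}
Every solution of Eq.~(\ref{bier}) satisfies $\theta(t)\to0$ if and only if
\begin{align}\label{biercrit}
\int_0^\infty\!\!\int_0^s e^{-(s-r)}\sin^2\Big(\int_{\sigma(r)}^{\sigma(s)}\sqrt q\Big)\,dr\,ds=\infty .
\end{align}
For locally absolutely continuous $q$, this condition is equivalent to
\begin{align*}
\int_0^\infty\!\!\int_0^t\frac{q'(t)\,q'(r)}{q(t)^{3/2}\,q(r)^{1/2}}\,\sin^2\Big(\int_r^t\sqrt q\Big)\,dr\,dt=\infty .
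\end{align*}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{appF}.
\end{proof}

Friction and stiffness may also vary together. Suppose $q>0$ is locally absolutely continuous and $h+q'/(2q)\ge0$. Then $x=\theta$ and $p=\theta'/\sqrt q$ turn $\theta''+h\theta'+q\theta=0$ into Eq.~(\ref{xp}), with phase $\int_0^t\sqrt q$ and friction $h+q'/(2q)$. Theorem~\ref{main} then decides whether $\theta^2+\theta'^2/q\to0$ for all solutions.

\subsection{Arbitrary momentum weights}

\begin{thm}\label{discrete}
Suppose Assumption 3 holds. For an eigenvalue $\lambda$ of $A$, define $\omega_\lambda\in(0,\pi)$ by $\cos\omega_\lambda=1-a\lambda/2$. Put
\begin{align}\label{disccrit}
\mathcal S(\omega)=\sum_{0\le k<j}(1-\eta_k)(1-\eta_j)\Big(\prod_{k<i<j}\eta_i\Big)\sin^2\big((j-k)\omega\big).
\end{align}
The iterates of Eq.~(\ref{hb}) satisfy $E\{\theta_j\}\to\theta^*$ for all initial points $\theta_{-1},\theta_0$ if and only if $\mathcal S(\omega_\lambda)=\infty$ for every eigenvalue $\lambda$. For fixed $A$ and $\{\eta_j\}$, this happens for almost every $a\in(0,4/\|A\|)$ if $\sum_j(1-\eta_j)=\infty$, and for no such $a$ otherwise.
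\end{thm}
\begin{proof}
The proof is in Appendix~\ref{appG}.
\end{proof}

With exact gradients, the theorem characterizes the convergence of $\theta_j$ itself. In each term of Eq.~(\ref{disccrit}), the step-size parameter $a$ appears only in the sine, and the momentum weights appear only in its coefficient.

The factor $(1+\eta_j)/2$ in Assumption 3 is what makes the energy monotone. Suppose instead that $\alpha_j=a$, that gradients are exact, and that $\eta_j$ is zero at multiples of $N$ and one elsewhere. With $\omega=\omega_\lambda$, each group of $N$ updates then multiplies the error along the eigenvector by $\cos((N+\frac12)\omega)/\cos(\omega/2)$. If $N=\lfloor\pi/\omega\rfloor$ and $\pi/\omega$ is not an integer, this number has modulus greater than one.

\section{Conclusions and discussions}\label{conclusion}

Keeping friction and frequency separate in the unrolled error recursion leads to an exact convergence criterion for the damped oscillator. The relevant quantity is the spread of the phases, modulo $\pi$, at which consecutive units of friction act. Excessive friction and badly timed friction fail for the same reason: the squares of these spreads are summable. For a given friction, failure that is due only to timing affects a null set of frequencies.

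Our results concern linear equations, and hence quadratic objectives. For a nonlinear force, the period depends on the energy, so the phase is no longer known in advance; we make no claim about that case. Our argument for $w'=-\phi\phi^\top w$ is specific to the plane, and the problem in higher dimensions remains open. For Eq.~(\ref{hb}) with $\alpha_j$ exactly constant, the error can grow geometrically, so a criterion would have to weigh gains of energy against losses.

\begin{thebibliography}{99}
\bibitem{polyak} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, 1964.
\bibitem{biernacki} M.~Biernacki, ``Sur l'\'equation diff\'erentielle $x''+A(t)x=0$,'' \emph{Prace Mat.-Fiz.}, vol.~40, 1933.
\bibitem{hwang} W.-L. Hwang, ``Convergence rates of stochastic gradient method with independent sequences of step-size and momentum weight,'' arXiv preprint, 2024.
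\bibitem{golub} G.~H. Golub and R.~S. Varga, ``Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods,'' \emph{Numer. Math.}, vol.~3, 1961.
\bibitem{levin} J.~J. Levin and J.~A. Nohel, ``Global asymptotic stability for nonlinear systems of differential equations and applications to reactor dynamics,'' \emph{Arch. Rational Mech. Anal.}, vol.~5, 1960.
\bibitem{smith} R.~A. Smith, ``Asymptotic stability of $x''+a(t)x'+x=0$,'' \emph{Quart. J. Math. Oxford (2)}, vol.~12, 1961.
\bibitem{artstein} Z.~Artstein and E.~F. Infante, ``On the asymptotic stability of oscillators with unbounded damping,'' \emph{Quart. Appl. Math.}, vol.~34, 1976.
\bibitem{hkt} L.~Hatvani, T.~Krisztin, and V.~Totik, ``A necessary and sufficient condition for the asymptotic stability of the damped oscillator,'' \emph{J. Differential Equations}, vol.~119, 1995.
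\bibitem{sugie} J.~Sugie, ``Smith-type criterion for the asymptotic stability of a pendulum with time-dependent damping,'' \emph{Proc. Amer. Math. Soc.}, vol.~141, 2013.
\bibitem{hatvanitotik} L.~Hatvani and V.~Totik, ``Asymptotic stability of the equilibrium of the damped oscillator,'' \emph{Differential Integral Equations}, vol.~6, 1993.
\bibitem{pucci} P.~Pucci and J.~Serrin, ``Asymptotic stability for intermittently controlled nonlinear oscillators,'' \emph{SIAM J. Math. Anal.}, vol.~25, 1994.
\bibitem{hatvani} L.~Hatvani, ``On the damped harmonic oscillator with time dependent damping coefficient,'' \emph{J. Dynam. Differential Equations}, vol.~30, 2018.
\bibitem{haraux} A.~Haraux, P.~Martinez, and J.~Vancostenoble, ``Asymptotic stability for intermittently controlled second-order evolution equations,'' \emph{SIAM J. Control Optim.}, vol.~43, 2005.
\bibitem{wirth} J.~Wirth, ``Wave equations with time-dependent dissipation II. Effective dissipation,'' \emph{J. Differential Equations}, vol.~232, 2007.
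\bibitem{milloux} H.~Milloux, ``Sur l'\'equation diff\'erentielle $x''+A(t)x=0$,'' \emph{Prace Mat.-Fiz.}, vol.~41, 1934.
\bibitem{macki} J.~W. Macki, ``Regular growth and zero-tending solutions,'' in \emph{Ordinary Differential Equations and Operators}, Lecture Notes in Math., vol.~1032, Springer, 1983.
\bibitem{elbert} \'A.~Elbert, ``Stability of some difference equations,'' in \emph{Advances in Difference Equations (Veszpr\'em, 1995)}, Gordon and Breach, 1997.
\bibitem{atkinson} F.~V. Atkinson, ``A stability problem with algebraic aspects,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~78, 1978.
\bibitem{morgan} A.~P. Morgan and K.~S. Narendra, ``On the uniform asymptotic stability of certain linear nonautonomous differential equations,'' \emph{SIAM J. Control Optim.}, vol.~15, 1977.
\bibitem{barabanov} N.~Barabanov and R.~Ortega, ``On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting,'' \emph{Systems Control Lett.}, vol.~109, 2017.
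\bibitem{cabot} A.~Cabot, H.~Engler, and S.~Gadat, ``On the long time behavior of second order differential equations with asymptotically small dissipation,'' \emph{Trans. Amer. Math. Soc.}, vol.~361, 2009.
\bibitem{attouch} H.~Attouch and A.~Cabot, ``Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity,'' \emph{J. Differential Equations}, vol.~263, 2017.
\bibitem{ma} J.~Ma and J.~Zhang, ``A lower bound for the heavy-ball method on smooth convex functions,'' arXiv:2609.08656, 2026.
\bibitem{bessonov} R.~Bessonov and S.~Denisov, ``A spectral Szeg\H{o} theorem on the real line,'' \emph{Adv. Math.}, vol.~359, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{unroll}}\label{appA}

Differential identities below hold almost everywhere. Since $\nu^2=-e^{2i\Theta}$, we have
\begin{align*}
\langle\nu,w\rangle\nu=\tfrac12(w+\nu^2\bar w)=\tfrac12(w-e^{2i\Theta}\bar w).
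\end{align*}
For every locally bounded Borel function $F$,
\begin{align}\label{subst}
\int_0^TF(H(t))h(t)\,dt=\int_0^{H(T)}F(s)\,ds .
\end{align}
Moreover, $\tau(H(t))=t$ outside the countably many intervals on which $H$ is constant, and $h=0$ almost everywhere on those intervals. Thus $\varphi(H(t))=\Theta(t)$ for almost every $t$ with $h(t)>0$. Applying Eq.~(\ref{subst}) to both variables in Eq.~(\ref{J}) gives $J(T)=\int_0^{H(T)}\rho$. Applying it to the integral form of $W'=-\frac12(W-u\overline W)$ shows that $W(H(t))$ solves Eq.~(\ref{master}). By uniqueness for linear equations, all solutions arise in this way, and a non-zero $W$ never vanishes.

The squared error $Q=\|W\|^2$ and the complex square $Z=W^2$ satisfy the closed system
\begin{align*}
Q'=-Q+\langle u,Z\rangle=-\ell Q,\qquad Z'=-Z+uQ .
\end{align*}
As $\zeta=Z/Q$, this gives Eq.~(\ref{polar}). Unrolling the equation for $\zeta$, we obtain
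\begin{align*}
\zeta(s)=e^{-s}\zeta(0)+\int_0^se^{-(s-r)}\big(u(r)+\ell(r)\zeta(r)\big)\,dr .
\end{align*}
Take the inner product with $u(s)$ and subtract the result from $1=e^{-s}+\int_0^se^{-(s-r)}dr$. Since $1-\langle u(s),u(r)\rangle=2\sin^2(\varphi(s)-\varphi(r))$, we arrive at Eq.~(\ref{identity}). \qed

\section{Proof of Lemma \ref{track}}\label{appB}

Let $m(s)=\int_0^se^{-(s-r)}u(r)\,dr$, so that $m'=u-m$ and $\|m\|\le1$. For any non-zero solution, consider the non-negative quantities
\begin{align*}
b=1-\langle u,m\rangle=e^{-s}+2\rho,\qquad c=1-\|m\|^2,\qquad v=1-\langle\zeta,m\rangle .
\end{align*}
Only $v$ depends on the solution. Using $m'=u-m$ and $\zeta'=u-(1-\ell)\zeta$, we find
\begin{align}
c'&=-2(1-b)+2(1-c)=2b-2c,\qquad c(0)=1,\label{ceq}\\
v'&=-(1-b)+(1-\ell)(1-v)-(1-\ell)+(1-v)=b-2v+\ell v.\label{veq}
\end{align}
Because $u$ and $\zeta$ are unit vectors,
\begin{align}\label{dist}
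\|u-\zeta\|^2=2\ell,\qquad \|u-m\|^2=2b-c,\qquad \|\zeta-m\|^2=2v-c .
\end{align}
The inequality $\|u-\zeta\|^2\le2\|u-m\|^2+2\|\zeta-m\|^2$ gives $\ell\le2b+2v$. Substituting this into Eq.~(\ref{veq}) yields
\begin{align}\label{vineq}
v'\le 2b-v\qquad\text{whenever } v\le\tfrac12 .
\end{align}

\noindent\emph{Choice of the solution.} Put $B(s)=\int_0^se^{-(s-r)}b(r)\,dr$. The function $b$ is bounded and $\int_s^{s+1}b\to0$, so $B(s)\to0$. By Eq.~(\ref{ceq}), $c(s)\le e^{-2s}+2B(s)\to0$. Fix $s_0$ such that $c(s_0)<1/4$ and $B(s)<1/8$ for all $s\ge s_0$. In particular, $m(s_0)\ne0$.

Let $W(s_0)$ be a complex square root of $m(s_0)/\|m(s_0)\|$. The equation for $W$ is linear over $\mathbb R$, so this value determines a non-zero solution on $[0,\infty)$. For this solution,
\begin{align*}
v(s_0)=1-\|m(s_0)\|\le c(s_0)<\tfrac14 .
\end{align*}
As long as $v\le1/2$ on $[s_0,s]$, Eq.~(\ref{vineq}) gives
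\begin{align*}
v(s)\le\tfrac14e^{-(s-s_0)}+2B(s)<\tfrac12 .
\end{align*}
By continuity, $v$ never reaches $1/2$ after $s_0$. The bound therefore holds for all $s\ge s_0$, and $v(s)\to0$.

\smallskip\noindent\emph{Estimate of the loss.} Choose $s_1\ge s_0$ such that $v\le2\delta^2$ on $[s_1,\infty)$. For $S\ge s_1$, write $\Lambda=\int_{s_1}^S\ell$ and $R=\int_0^S\rho$. The function $y=\|\zeta-m\|^2=2v-c$ satisfies $y(s_1)\le1$. By Eqs.~(\ref{ceq}) and (\ref{veq}), it also satisfies $y'=-2y+2\ell v$. Hence
\begin{align*}
\int_{s_1}^S\|\zeta-m\|^2=\int_{s_1}^S\ell v+\frac{y(s_1)-y(S)}2\le2\delta^2\Lambda+\frac12 .
\end{align*}
Similarly, Eqs.~(\ref{ceq}) and (\ref{dist}) give
\begin{align*}
\int_0^S\|u-m\|^2=\int_0^Sb+\frac{c(S)-1}2\le1+2R .
\end{align*}
The triangle inequality in $L^2(s_1,S)$ now yields
\begin{align*}
\sqrt{2\Lambda}\le\sqrt{1+2R}+\sqrt{2\delta^2\Lambda+\tfrac12}\le\sqrt{2R}+\delta\sqrt{2\Lambda}+2 .
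\end{align*}
Thus $\Lambda\le(\sqrt R+\sqrt2)^2/(1-\delta)^2$. Since $\ell\le2$, Eq.~(\ref{trackbound}) holds for all $S\geq0$ with $C_\delta=2s_1$. \qed

\section{Proof of Theorem \ref{main}}\label{appC}

(i) We may assume $w\neq0$. The last term of Eq.~(\ref{identity}) is non-negative, $\ell\geq0$, and $\langle u(s),\zeta(r)\rangle\le1$. Therefore
\begin{align*}
2\rho(s)\le\ell(s)+\int_0^se^{-(s-r)}\ell(r)\,dr .
\end{align*}
Integrating over $[0,H(T)]$ and exchanging the order of integration gives $2J(T)\le2\int_0^{H(T)}\ell$. The claim follows from Eq.~(\ref{polar}).

\smallskip\noindent(ii) Part (i) shows that (b) implies (a). If $H(\infty)<\infty$, all three statements fail, because $\ell\le2$ and $\rho\le1$. We may thus assume $H(\infty)=\infty$.

If (b) fails, then $\int_0^\infty\rho<\infty$ and Lemma~\ref{track} applies. It provides a solution with $\int_0^\infty\ell<\infty$, which does not tend to zero by Eq.~(\ref{polar}). Hence (a) implies (b).

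To compare (b) and (c), put
\begin{align*}
U_n=\int_{\tau_n}^{\tau_{n+2}}he^{2i\Theta}\,dt=\int_n^{n+2}u\,ds,\qquad
V_n=\int_n^{n+2}\!\!\int_n^{n+2}\|u(s)-u(r)\|^2\,dr\,ds .
\end{align*}
Then $|U_n|\le2$ and $V_n=8-2|U_n|^2=2(2+|U_n|)(2-|U_n|)$. So (c) is equivalent to $\sum_nV_n=\infty$. Since $\|u(s)-u(r)\|^2=4\sin^2(\varphi(s)-\varphi(r))$, we also have
\begin{align}\label{Dform}
4J(\infty)=\int_0^\infty e^{-\beta}D(\beta)\,d\beta,\qquad D(\beta)=\int_0^\infty\|u(s+\beta)-u(s)\|^2\,ds .
\end{align}
Almost every pair $(r,s)$ lies in at most two of the squares $[n,n+2]^2$, and $|s-r|\le2$ on each square. It follows that $\sum_nV_n\le16e^2J(\infty)$.

Conversely, every pair with $0\le s-r\le1$ lies in one of these squares, so $\int_0^1D\le\sum_nV_n$. For integers $k\geq1$, the triangle inequality in $L^2$ gives $D(k\beta)\le k^2D(\beta)$, and hence $\int_0^kD\le k^3\int_0^1D$. Therefore
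\begin{align*}
4J(\infty)\le\Big(\sum_{k\ge1}k^3e^{-(k-1)}\Big)\sum_nV_n .
\end{align*}
This proves that (b) and (c) are equivalent.

\smallskip\noindent(iii) We have $J(\tau_{n+1})-J(\tau_n)=\int_n^{n+1}\rho$, so Lemma~\ref{track} applies. For its solution and every $\delta\in(0,1)$,
\begin{align*}
\limsup_{T\to\infty}\frac1{J(T)}\int_0^{H(T)}\ell\le\frac1{(1-\delta)^2}.
\end{align*}
By (i), the ratio is at least one. It therefore tends to one, and Eq.~(\ref{polar}) completes the proof. \qed

\section{Proof of Theorem \ref{friction} and Eq. (\ref{pulse})}\label{appD}

The variables $x=\omega\theta$ and $p=\theta'$ turn Eq.~(\ref{osc}) into Eq.~(\ref{xp}) with $\Theta(t)=\omega t$. The first assertion is thus Theorem~\ref{main}(ii).

The function $\mathcal J$ is even, vanishes at zero, and is lower semi-continuous by Fatou's lemma. The inequality $|\sin(y+z)|\le|\sin y|+|\sin z|$ and the triangle inequality in $L^2$ give
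\begin{align}\label{subadd}
\sqrt{\mathcal J(\omega+\omega')}\le\sqrt{\mathcal J(\omega)}+\sqrt{\mathcal J(\omega')}.
\end{align}
Hence $G$ is a Borel subgroup.

\smallskip\noindent(i) If $H(\infty)<\infty$, then $\mathcal J(\omega)\le H(\infty)$. In the other case, $V_n\le16\omega^2(\Delta_n+\Delta_{n+1})^2$, so $\sum_nV_n<\infty$ for every $\omega$.

\smallskip\noindent(ii) Suppose $G$ has positive measure. Then so does $F=\{\omega:\mathcal J(\omega)\le K\}$ for some finite $K$. By Steinhaus's theorem, the difference set of a set of positive measure contains an interval around zero. Eq.~(\ref{subadd}) gives $\mathcal J\le4K$ on $F-F$, and repeated use of it shows that $\mathcal J$ is bounded on every bounded interval.

There is an absolute constant $c_0>0$ such that, for $z>0$,
\begin{align*}
\int_0^1\sin^2(\omega z)\,d\omega=\frac12\Big(1-\frac{\sin2z}{2z}\Big)\ge c_0\min\{1,z^2\}.
\end{align*}
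For $r\in[n-1,n]$ and $s\in[n+1,n+2]$, we have $\tau(s)-\tau(r)\ge\Delta_n$ and $e^{-(s-r)}\ge e^{-3}$. These squares have disjoint interiors. Thus
\begin{align*}
c_0e^{-3}\sum_{n\ge1}\min\{1,\Delta_n^2\}\le\int_0^1\mathcal J(\omega)\,d\omega<\infty .
\end{align*}
This forces $\sum_n\Delta_n^2<\infty$, a contradiction.

\smallskip\noindent(iii) Suppose $\omega\in G$ and $0<\omega<\pi/L$. By Eq.~(\ref{Dform}), $D(\beta)<\infty$ for almost every $\beta>0$. Choose such a $\beta$ smaller than $\liminf_t\int_t^{t+L}h$. For large $s$, we have $H(\tau(s)+L)\ge s+\beta$, and so $0\le\tau(s+\beta)-\tau(s)\le L$. By concavity, $\sin(\omega z)\ge z\sin(\omega L)/L$ for $z\in[0,L]$, and $\sin(\omega L)>0$. Hence $s\mapsto\tau(s+\beta)-\tau(s)$ belongs to $L^2(0,\infty)$.

Adding $\lceil2/\beta\rceil$ translates of this function shows that $\tau(s+2)-\tau(s)$ also belongs to $L^2(0,\infty)$. The latter is at least $\Delta_n$ on $[n-1,n]$, which contradicts $\sum_n\Delta_n^2=\infty$. Thus $G$ does not meet $(0,\pi/L)$. A subgroup of $\mathbb R$ with this property has the stated form.

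\smallskip\noindent Eq.~(\ref{pulse}): For $s\in(n,n+1]$, we have $\tau(s)\in[T_n,T_n+\epsilon_n]$, and so $\|u(s)-e^{2i\omega T_n}\|\le2|\omega|\epsilon_n$. The triangle inequality in $L^2([n,n+2]^2)$ gives
\begin{align*}
\sqrt{V_n}=\sqrt8\,\big|\sin\big(\omega(T_{n+1}-T_n)\big)\big|+\mathcal O\big(|\omega|(\epsilon_n+\epsilon_{n+1})\big).
\end{align*}
The error terms are square-summable, and $\omega\in G$ exactly when $\sum_nV_n<\infty$. \qed

\section{Proof of Corollary \ref{wave}}\label{appE}

By the spectral theorem, we may take $A^{1/2}$ to be multiplication by a function $\omega(\xi)>0$ on $L^2(\mu)$, with $\mu$ finite. Let $\Phi_\omega(t)$ be the $2\times2$ solution matrix of Eq.~(\ref{xp}) with $\Theta(t)=\omega t$. Its operator norm is at most one. The solution with initial data $z=(A^{1/2}\theta(0),\theta'(0))\in L^2(\mu)^2$ has energy
\begin{align*}
\int\|\Phi_{\omega(\xi)}(t)z(\xi)\|^2\,d\mu(\xi).
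\end{align*}
Let $X=\{\xi:\omega(\xi)\in G\}$. If $\mu(X)=0$, the energy tends to zero by Theorem~\ref{friction} and dominated convergence.

If $\mu(X)>0$, consider the data $(\mathbf 1_X,0)$ and $(0,\mathbf 1_X)$. Their energies add up to $\int_X\|\Phi_{\omega(\xi)}(t)\|_F^2\,d\mu$, where $\|\cdot\|_F$ is the Frobenius norm. At every point of $X$, the integrand is non-increasing in $t$ and has a positive limit. So at least one of the two energies has a positive limit. The last assertion follows from Theorem~\ref{friction}(i) and (ii). \qed

\section{Proof of Theorem \ref{stiffness}}\label{appF}

Let $K(t)=\frac12\log(q(t)/q(0))$, with $K(0-)=0$. Fill in the jumps of its graph to obtain the curve $\{(t,y):K(t-)\le y\le K(t)\}$. Parametrize this curve by $\xi=t+y$, and write its points as $(\psi(\xi),H(\xi))$. The functions $\psi$ and $H$ start at zero and are non-decreasing, $1$-Lipschitz and unbounded.

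The function $\psi$ is constant on each of the countably many intervals that correspond to jumps. Outside these intervals, $H=K\circ\psi$. Consequently, for almost every $\xi$, either $\psi'(\xi)=0$ or $q(0)e^{2H(\xi)}=q(\psi(\xi))$. For a solution $\theta$ of Eq.~(\ref{bier}), define
\begin{align*}
x(\xi)=\theta(\psi(\xi)),\qquad p(\xi)=\frac{\theta'(\psi(\xi))}{\sqrt{q(0)}\,e^{H(\xi)}},\qquad \Theta(\xi)=\int_0^{\psi(\xi)}\sqrt q .
\end{align*}
These functions are locally Lipschitz. The change-of-variables formula for the monotone function $\psi$ gives, almost everywhere,
\begin{align*}
\Theta'=\sqrt{q(\psi)}\,\psi',\qquad x'=\Theta'p,\qquad p'=-\Theta'x-H'p .
\end{align*}
This is Eq.~(\ref{xp}) with friction $H'$, and every initial value $(x(0),p(0))$ occurs. The first point of the curve at height $s$ is $(\sigma(s),s)$, so $\varphi(s)=\int_0^{\sigma(s)}\sqrt q$. By Lemma~\ref{unroll}, the left-hand side of Eq.~(\ref{biercrit}) equals $J(\infty)$.

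The function $x^2+p^2$ is non-increasing, and it equals $\theta^2+\theta'^2/q$ at the points $(t,K(t))$. By Theorem~\ref{main}, Eq.~(\ref{biercrit}) holds if and only if $\theta^2+\theta'^2/q\to0$ for all solutions. This limit implies $\theta\to0$. Conversely, suppose $\theta\to0$ while $\theta^2+\theta'^2/q$ has a positive limit. Since $q\ge q(0)$, the continuous function $\theta'$ is then eventually bounded away from zero. This makes $\theta$ unbounded, a contradiction.

If $q$ is locally absolutely continuous, the second form of the criterion follows from the substitution $s=K(t)$ in both variables, with $K'=q'/(2q)$. \qed

\section{Proof of Theorem \ref{discrete}}\label{appG}

Fix a unit eigenvector of $A$ with eigenvalue $\lambda$, and write $\omega=\omega_\lambda$. Let $x_j$ be the component of $E\{\theta_j\}-\theta^*$ along it. Since $1+\eta_j-\alpha_j\lambda=(1+\eta_j)\cos\omega$, taking expectations in Eq.~(\ref{hb}) gives
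\begin{align*}
x_{j+1}=(1+\eta_j)x_j\cos\omega-\eta_jx_{j-1}.
\end{align*}
With $p_j=(x_j\cos\omega-x_{j-1})/\sin\omega$, this becomes
\begin{align*}
x_{j+1}=x_j\cos\omega+\eta_jp_j\sin\omega,\qquad p_{j+1}=-x_j\sin\omega+\eta_jp_j\cos\omega .
\end{align*}
The initial pair $(x_0,p_0)$ is arbitrary, and $x_j\to0$ if and only if $(x_j,p_j)\to0$.

Each update multiplies $p$ by $\eta_j$ and then rotates the pair. Thus $(x_j,p_j)$ is the value at time $2j$ of a solution of Eq.~(\ref{xp}) with the following coefficients. On $[2j,2j+1]$, take $h=-\log\eta_j$ and $\Theta=j\omega$. On $[2j+1,2j+2]$, take $h=0$ and $\Theta'=\omega$.

Two times in the same friction interval contribute nothing to Eq.~(\ref{J}). For $k<j$,
\begin{align*}
\int_{2j}^{2j+1}\!\!\int_{2k}^{2k+1}h(t)h(r)e^{-(H(t)-H(r))}\,dr\,dt=(1-\eta_k)(1-\eta_j)\prod_{k<i<j}\eta_i .
\end{align*}
Hence $J(\infty)=\mathcal S(\omega)$, and the criterion follows from Theorem~\ref{main}(ii).

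The sum of the coefficients in Eq.~(\ref{disccrit}) telescopes in $k$ and equals
\begin{align*}
M=\sum_j(1-\eta_j)\Big(1-\prod_{i<j}\eta_i\Big).
\end{align*}
If $\sum_j(1-\eta_j)<\infty$, then $\mathcal S(\omega)\le M<\infty$ for every $\omega$. Otherwise $\prod_{i<j}\eta_i\to0$ and $M=\infty$. The function $\mathcal S$ is even and satisfies Eq.~(\ref{subadd}). If it were finite on a set of positive measure, it would be bounded on $[0,\pi]$, as in Appendix~\ref{appD}. This is impossible because $\int_0^\pi\mathcal S=\pi M/2=\infty$. So $\mathcal S=\infty$ almost everywhere. Finally, $A$ has finitely many eigenvalues, and each map $a\mapsto\omega_\lambda$ is a diffeomorphism onto its image. The exceptional values of $a$ therefore form a null set. \qed

\end{document}
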